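# A direct proof of ideality for MIP relaxations in factorable programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of He and Tawarmalani that a concave envelope over a simplotope, combined with the incremental model, formulates a discretized outer-function, and that this formulation is ideal when the envelope is determined by the vertices. The earlier argument adds the binary variables one at a time and tracks the vertices of the intermediate polyhedra. We replace this induction, and the lemma behind it, with one linear map that copies coordinates. The same map describes all extreme points of the continuous relaxation and yields a necessary and sufficient condition for ideality.

**Key words.** Mixed-integer nonlinear programming, ideal formulation, incremental formulation, concave envelope

**AMS subject classifications.** 90C11, 90C26, 90C57

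## 1. Introduction

Mixed-integer programming (MIP) relaxations of a nonlinear function are commonly built by cutting its domain into boxes and convexifying the function over each box. For univariate piecewise-linear functions, the incremental model [2] selects a piece and is known to be ideal [10]; see also [1]. Ideal formulations for multilinear functions are studied in [8]. For a general multivariate function, He and Tawarmalani [5, Section 3] show that one concave envelope over a product of simplices, together with the incremental model, represents the convex hulls over all the boxes. They also show that this formulation is ideal under a concave-extendability condition. An earlier version of their work is [4].

Two proofs of ideality appear in [5]. The first uses a lemma, proved in two cases, on inserting a variable between two coordinates of a polyhedron. The lemma is applied inductively, once for each binary variable. The second [5, Section 7.1] is an induction on the dimension that uses a decomposition result for convex hulls sharing a simplex. A related result on combining ideal formulations is [6, Theorem 2]. In both proofs, validity rests on a further lemma that matches the boxes with faces of the simplotope.

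In this paper, we prove the theorem without these lemmas and without induction. At an extreme point of the relaxation, each relaxed binary variable is a copy of a continuous variable. The same copying rule is feasible over the *entire* simplotope. Therefore, any convex decomposition of the continuous variables lifts to the relaxation, and ideality follows.

The ingredients have precedents. The lemma in [5] already observes that an inserted variable equals one of its bounds at an extreme point, and one of its two cases uses an affine embedding for that variable. Lifting convex combinations through affine maps is the idea behind the affinely generated relations of Kaibel and Pashkovich [7, Proposition 1]. Geometrically, the relaxation is an iterated wedge in the sense of Klee and Walkup [9]. Our contribution is to notice that a single such map handles all the binary variables at once. Our validity argument uses the same principle as [5], that a point of a face decomposes only within that face, but applies it just to the bounds $0\le z_{ij}\le 1$. None of the results cited above is assumed.

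Section 2 fixes the setting, and Section 3 contains the complete proof of the main theorem. The later sections give consequences: the composite relaxation of [5] in Section 4, a characterization of ideality in Section 5, and other selection models and vectors of functions in Section 6.

**Notation.** We write $\operatorname{conv}$, $\operatorname{vert}$ and $\operatorname{proj}$ for convex hull, set of extreme points and coordinate projection. We set $[n]:=\{1,\dots,n\}$. For $g:S\to\mathbb R$, we let $\operatorname{hyp}(g):=\{(y,\mu)\mid y\in S,\ \mu\le g(y)\}$, and $g|_Y$ is the restriction of $g$ to $Y$.

## 2. Preliminaries

For $i\in[d]$, fix grid points $a_{i0}<\dots<a_{in}$. Let $B:=\prod_{i=1}^d[a_{i0},a_{in}]$, and let $\phi:B\to\mathbb R$ be the *outer-function*. An arbitrary set $I\subseteq[d]\times[n-1]$ specifies the grid points used for discretization. For $(i,j)\in I$, we call the hyperplane $f_i=a_{ij}$ a *cut*. In the notation of [5], $I$ consists of the pairs $(i,\tau(i,t))$ with $t\in[l_i-1]$.

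The cuts divide $B$ into a collection $\mathcal H$ of closed boxes. Thus, a subset of $B$ is contained in one box of $\mathcal H$ exactly when it lies on one closed side of each cut. The set to be modeled is

$$
\bigcup_{H\in\mathcal H}\operatorname{conv}\bigl(\operatorname{hyp}(\phi|_H)\bigr). \tag{2.1}
$$

Let $R$ be a convex set, and let $E$ consist of the points of $R$ whose designated coordinates $\delta$ are binary. Then $E$ is an *MIP formulation* of a set if it projects onto that set, and an *MIP relaxation* if its projection contains that set. We say *MILP* when $R$ is a polyhedron. We call $E$ *ideal* if $\delta$ is binary at every extreme point of $R$.

For a function $g$ on a polytope $S$, the concave envelope is

$$
\operatorname{conc}_S(g)(y):=\sup\{\mu\mid (y,\mu)\in\operatorname{conv}(\operatorname{hyp}(g))\}.
$$

Following [5], we read the constraint $\mu\le\operatorname{conc}_S(g)(y)$ as $(y,\mu)\in\operatorname{conv}(\operatorname{hyp}(g))$. The two agree whenever this hull is closed. By Carathéodory's theorem and compactness, that is so for every upper semicontinuous $g$. Remark 3.3 treats suprema that are not attained.

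## 3. Ideal MIP formulations via copying coordinates

Consider the simplotope $\Delta:=\prod_{i=1}^d\Delta_i$ and the linear map $F:\Delta\to B$ given by

$$
\Delta_i:=\{z_i\in\mathbb R^{n+1}\mid 1=z_{i0}\ge z_{i1}\ge\dots\ge z_{in}\ge0\},\qquad
F_i(z):=a_{i0}z_{i0}+\sum_{j=1}^n(a_{ij}-a_{i,j-1})z_{ij}.
$$

The vertices of the simplex $\Delta_i$ are the vectors $(1,\dots,1,0,\dots,0)$, so $\operatorname{vert}(\Delta)$ is the set of binary points of $\Delta$. The *incremental model* attaches a variable to each cut and requires

$$
z_{ij}\ge\delta_{ij}\ge z_{i,j+1}\qquad\text{for }(i,j)\in I. \tag{3.1}
$$

For $z\in\Delta$, these inequalities imply $0\le\delta\le1$. Let $K:=\operatorname{conv}(\operatorname{hyp}(\phi\circ F))$ be the hypograph of $\operatorname{conc}_\Delta(\phi\circ F)$. The continuous relaxation and the formulation of [5] are

$$
\begin{aligned}
R&:=\{(f,\mu,z,\delta)\mid f=F(z),\ (z,\mu)\in K,\ (z,\delta)\text{ satisfies (3.1)}\},\\
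E&:=\{(f,\mu,z,\delta)\in R\mid \delta\in\{0,1\}^I\}.
\end{aligned}
$$

**Definition 3.1** ([12]). A function $g:\Delta\to\mathbb R$ is *concave-extendable from* $\operatorname{vert}(\Delta)$ if its concave envelope is unchanged when $g$ is set to $-\infty$ outside $\operatorname{vert}(\Delta)$.

For $g=\phi\circ F$, this condition says that

$$
K=\operatorname{conv}\{(v,\mu)\mid v\in\operatorname{vert}(\Delta),\ \mu\le\phi(F(v))\}. \tag{3.2}
$$

Indeed, the right-hand side is contained in $K$. It is a polytope plus a ray, and so it is closed. Hence it is the hypograph of the envelope generated by the vertices.

**Theorem 3.2** (He and Tawarmalani [5]). *The set $E$ is an MIP formulation of (2.1). It is an ideal MILP formulation whenever $\phi\circ F$ is concave-extendable from $\operatorname{vert}(\Delta)$.*

*Proof.* First, we show that the projection of $E$ lies in (2.1). Let $(f,\mu,z,\delta)\in E$. Write $(z,\mu)$ as a convex combination, with positive weights, of points $(z^k,\mu^k)\in\operatorname{hyp}(\phi\circ F)$. Since all coordinates of $z^k$ lie in $[0,1]$, (3.1) gives, for every $k$,

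$$
\begin{aligned}
\delta_{ij}=1&\implies z_{ij}=1\implies z^k_{ij}=1\implies F_i(z^k)\ge a_{ij},\\
\delta_{ij}=0&\implies z_{i,j+1}=0\implies z^k_{i,j+1}=0\implies F_i(z^k)\le a_{ij}.
\end{aligned}
$$

Thus the points $F(z^k)$ lie on one side of each cut, and so in one box $H$. Then $(f,\mu)$ is a convex combination of the points $(F(z^k),\mu^k)\in\operatorname{hyp}(\phi|_H)$.

Second, we show the reverse inclusion. Fix $H\in\mathcal H$. Set $\delta_{ij}=1$ if $f_i\ge a_{ij}$ on $H$, and $\delta_{ij}=0$ if $f_i\le a_{ij}$ on $H$. Given $f\in H$, let $z_{i0}=1$, and let $z_{ij}$ be the fraction of $[a_{i,j-1},a_{ij}]$ that lies below $f_i$:

$$
z_{ij}=\frac{\min\{f_i,a_{ij}\}-\min\{f_i,a_{i,j-1}\}}{a_{ij}-a_{i,j-1}}\qquad\text{for } j\in[n]. \tag{3.3}
$$

Then $z\in\Delta$, and $F(z)$ telescopes to $f$. Moreover, $z_{ij}=1$ when $\delta_{ij}=1$, and $z_{i,j+1}=0$ when $\delta_{ij}=0$, so (3.1) holds. Hence the projection of the slice of $E$ at this $\delta$ contains $\operatorname{hyp}(\phi|_H)$. The slice is convex, so its projection also contains $\operatorname{conv}(\operatorname{hyp}(\phi|_H))$.

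Last, we prove ideality. By (3.2), $K$ and $R$ are polyhedra. Let $p=(f,\mu,z,\delta)$ be an extreme point of $R$. Each $\delta_{ij}$ equals $z_{ij}$ or $z_{i,j+1}$, since otherwise it could be moved in both directions. Thus $\delta=Lz$ for a linear map $L$ that copies one of these two coordinates for each $(i,j)\in I$. Because $z'_{ij}\ge z'_{i,j+1}$ for *every* $z'\in\Delta$, the linear map

$$
\sigma(z',\mu'):=\bigl(F(z'),\mu',z',Lz'\bigr) \tag{3.4}
$$

sends all of $K$ into $R$. By (3.2), $p=\sigma(z,\mu)$ is a convex combination of points $\sigma(v,\mu')\in R$ with $v$ binary. Being extreme, $p$ is one of them. Therefore $\delta=Lv$ is binary. ∎

**Remark 3.3.** Suppose that envelopes are read as suprema that need not be attained. The box hulls in (2.1) are then read in the same way, as $\operatorname{hyp}(\operatorname{conc}_H(\phi))$, and the theorem remains true for every $\phi$. The ideality statement is unaffected, because under its hypothesis the hypograph of the envelope is the closed set (3.2).

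For the first inclusion, apply the theorem to $\mu-\epsilon$ and let $\epsilon\downarrow0$, using that $\mathcal H$ is finite. For the second, let $H=\prod_i[b_i,c_i]$, and change (3.3) to $z_{ij}=(f_i-b_i)/(c_i-b_i)$ for the intervals $[a_{i,j-1},a_{ij}]\subseteq[b_i,c_i]$. The resulting point $z(f)\in\Delta$ still satisfies (3.1) and $F(z(f))=f$, and it is affine in $f\in H$. So $\operatorname{conc}_\Delta(\phi\circ F)(z(f))$ is a concave majorant of $\phi$ on $H$, and it is at least $\operatorname{conc}_H(\phi)(f)$. □

## 4. Relaxations of composite functions

The point (3.3) also proves that the formulation can be combined with the composite relaxations of [3]. Let $f:X\to B$ be a vector of *inner-functions*, and let $W$ be a convex set containing its graph. Let $u_{ij}$ be convex functions such that

$$
u_{ij}(x)\le\min\{f_i(x),a_{ij}\}\qquad\text{for }x\in X,\ i\in[d],\ 0\le j\le n. \tag{4.1}
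$$

Let $Q:=\prod_iQ_i$, where $Q_i$ is the simplex with vertices $(a_{i0},\dots,a_{i,j-1},a_{ij},\dots,a_{ij})\in\mathbb R^{n+1}$ for $0\le j\le n$. Write $s_{\cdot n}:=(s_{1n},\dots,s_{dn})$ and $\bar\phi(s):=\phi(s_{\cdot n})$, and define

$$
Z(s)_{i0}:=1,\qquad Z(s)_{ij}:=\frac{s_{ij}-s_{i,j-1}}{a_{ij}-a_{i,j-1}}\quad\text{for }j\in[n].
$$

On the affine space where $s_{i0}=a_{i0}$ for all $i$, the map $Z$ is injective and carries $\operatorname{vert}(Q)$ onto $\operatorname{vert}(\Delta)$. Hence a point $s$ of this space lies in $Q$ exactly when $Z(s)\in\Delta$.

**Theorem 4.1** ([5, Section 4.1]). *The constraints*

$$
\mu\le\operatorname{conc}_Q(\bar\phi)(s),\quad (Z(s),\delta)\text{ satisfies (3.1)},\quad \delta\in\{0,1\}^I,\quad u(x)\le s,\quad (x,s_{\cdot n})\in W
$$

*define a mixed-integer convex relaxation of $\operatorname{hyp}(\phi\circ f)$.*

*Proof.* Apart from integrality, the constraints are convex. Let $x\in X$ and $\mu\le\phi(f(x))$. As in [5], take $s_{ij}=\min\{f_i(x),a_{ij}\}$. Then $Z(s)$ is the point (3.3) for $f(x)$. So $s\in Q$, and any box containing $f(x)$ supplies a binary $\delta$ satisfying (3.1). By (4.1), $u(x)\le s$. Finally, $s_{\cdot n}=f(x)$ gives $(x,s_{\cdot n})\in W$ and $\mu\le\bar\phi(s)\le\operatorname{conc}_Q(\bar\phi)(s)$. ∎

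## 5. Geometric insights and a converse

An example in [5] shows that ideality can fail without concave-extendability. The map (3.4) does not depend on that hypothesis, and it shows exactly when ideality fails.

**Proposition 5.1.** *For every $\phi$,*

$$
\operatorname{vert}(R)=\bigl\{(F(z),\mu,z,\delta)\bigm|(z,\mu)\in\operatorname{vert}(K),\ \delta_{ij}\in\{z_{ij},z_{i,j+1}\}\text{ for }(i,j)\in I\bigr\}.
$$

*Consequently, $E$ is ideal if and only if $z_{ij}$ and $z_{i,j+1}$ are binary for all $(z,\mu)\in\operatorname{vert}(K)$ and all $(i,j)\in I$.*

*Proof.* An extreme point of $R$ equals $\sigma(z,\mu)$ for a map of the form (3.4). Since $\sigma:K\to R$ is linear and injective, $(z,\mu)$ is extreme in $K$.

Conversely, suppose that a point of the right-hand side is the midpoint of two points of $R$. These two points share $(z,\mu)$, which is extreme in $K$, and hence they share $f$. They also share $\delta$, which is a vertex of the box that (3.1) defines for this $z$. ∎

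**Corollary 5.2.** *Let $\phi$ be upper semicontinuous, let $n\ge2$, and let $I=[d]\times[n-1]$. Then $E$ is ideal if and only if $\phi\circ F$ is concave-extendable from $\operatorname{vert}(\Delta)$.*

*Proof.* Theorem 3.2 gives sufficiency. If $E$ is ideal, Proposition 5.1 shows that $z$ is binary at each extreme point of $K$. These extreme points lie in $\operatorname{hyp}(\phi\circ F)$, and hence in the right-hand side of (3.2).

A closed convex set without lines is the convex hull of its extreme points plus its recession cone [11, Theorem 18.5]. The set $K$ is closed, and its recession cone is the ray of decreasing $\mu$. Thus (3.2) holds. ∎

## 6. Extensions

### 6.1. Other selection models

The incremental model can be exchanged for others, such as the logarithmic model of [13]. Our argument still applies once $L$ is obtained by interpolation. The grouping step below is the usual one in proofs of decomposition over a simplex.

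**Proposition 6.1** ([5, Section 7.1]). *For $i\in[d]$, let $D_i$ be a polytope in the variables $(z_i,\gamma_i)$ with integer vertices, and let $D:=\prod_iD_i$. Suppose that the points of $D$ with integer $\gamma$ project onto $\operatorname{proj}_z(E)$. Then the constraints*

$$
f=F(z),\qquad(z,\mu)\in K,\qquad(z,\gamma)\in D, \tag{6.1}
$$

*with $\gamma$ integer, formulate (2.1). If (3.2) holds, then $\gamma$ is integer at every extreme point of (6.1).*

*Proof.* The feasible triples $(f,\mu,z)$ are those of $E$, so validity follows from Theorem 3.2.

The vertices of $D$ project to integer points of $\Delta$, that is, to vertices of $\Delta$. Also, every vertex of $\Delta$ lies in $\operatorname{proj}_z(E)\subseteq\operatorname{proj}_z(D)$, as the choice $\delta_{ij}=z_{ij}$ shows.

Let $(f,\mu,z,\gamma)$ be an extreme point of (6.1). Write $(z_i,\gamma_i)$ as a convex combination of vertices of $D_i$, and group the terms by their first component. This gives

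$$
(z_i,\gamma_i)=\sum_{v\in\operatorname{vert}(\Delta_i)}\lambda_v\,(v,g_v),\qquad (v,g_v)\in D_i,
$$

where any feasible $g_v$ is chosen if $\lambda_v=0$. The vertices of $\Delta_i$ are linearly independent, so $v\mapsto g_v$ extends to a linear map $L_i$. It satisfies $L_iz_i=\gamma_i$, and its graph over $\Delta_i$ lies in $D_i$.

With $L=(L_1,\dots,L_d)$, the argument following (3.4) shows that $z\in\operatorname{vert}(\Delta)$. The fiber of $D$ over $z$ is therefore a face of $D$. The point $(z,\gamma)$ is extreme in this face, since otherwise $\gamma$ alone could be moved in two opposite directions. So it is a vertex of $D$, and $\gamma$ is integer. ∎

### 6.2. Graphs and vectors of functions

The proofs of validity and ideality never use that $\mu$ is a scalar or that the set being convexified is a hypograph. Let $T\subseteq B\times\mathbb R^\kappa$ be any set, and put

$$
K:=\operatorname{conv}\{(z,\mu)\mid z\in\Delta,\ (F(z),\mu)\in T\}.
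$$

The proof of Theorem 3.2 shows that $E$ formulates $\bigcup_{H\in\mathcal H}\operatorname{conv}(T\cap(H\times\mathbb R^\kappa))$. It also shows that $E$ is ideal if $K$ is the convex hull of its points with binary $z$. Taking $T$ to be the graph or hypograph of a vector of outer-functions gives the corresponding variants in [5].

## 7. Conclusion

In this paper, we proved the formulation theorem of He and Tawarmalani directly from the definitions. Validity holds because the binary variables keep all terms of a convex combination on one side of each cut. Ideality holds because each extreme point of the relaxation lies on a linear copy of the hypograph of the envelope. For upper semicontinuous functions, the same observation shows that concave-extendability is also necessary when $n\ge2$ and every interior grid point is used for discretization.
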